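# Worst-case and Smoothed Bounds on the Number of Nondominated Policies in Reward-uncertain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Several exact methods for Markov decision processes (MDPs) with uncertain reward enumerate the *nondominated policies*, those that are optimal for some feasible reward. Regan and Boutilier (2010) asked how their number depends on the dimension $d$ of the feasible reward set. We give a worst-case answer and a smoothed answer for discounted MDPs with $n$ states and at most $m\ge2$ actions per state.

If $d\le n$ and the transition matrix has rank at most $\rho$, the worst-case number of policies needed is $(\Theta(nm/D))^D$, where $D=\min\{d+\rho-1,\lfloor (n+d)/2\rfloor\}$. A single reward parameter can therefore require exponentially many policies.

If every state-action reward receives independent Laplace noise of scale $\sigma$, the expected number of deterministic nondominated policies is at most $[C(1+(1+n/d)\sqrt{h\omega/\sigma})]^d$, for all dynamics and all reward polytopes. Here $h=1/(1-\gamma)$ is the effective horizon, $\omega$ bounds the uncertainty in each reward, and $C$ is an absolute constant. This bound does not depend on $m$ or $\rho$. It is tight up to the value of $C$ when $n\ge5d$, $\gamma\ge1/2$, $\sigma\le\omega$ and $nm\ge d\sqrt{h\omega/\sigma}$.

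## Introduction

A planner often knows only that its reward function lies in some polytope. Minimax regret is a natural decision criterion for such *imprecise reward MDPs (IRMDPs)* (Regan and Boutilier 2009), but it is NP-hard to optimize (Xu and Mannor 2009). Regan and Boutilier (2010) showed that it can be computed in time polynomial in the input size and the number of nondominated policies. Oh and Kim (2011) reduced the cost of enumerating these policies to be linear in their number. The same policies underlie the convex coverage sets of multi-objective planning (Roijers et al. 2013).

These guarantees leave open how large the output is. In the experiments of Regan and Boutilier (2010), it grew slowly with the number of states and rapidly with reward dimension, and they left the formal relationship as an open problem. The general bound quoted by Oh and Kim is the number of all deterministic policies.

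More is known for neighbouring problems. Parametric linear programs can have exponentially many optima (Murty 1980), while parametric shortest paths have quasi-polynomially many (Gusfield 1980; Carstensen 1983; see arXiv:2612.23316 for recent work on several parameters). Random perturbation gives polynomial bounds for two-dimensional projections of polyhedra (Spielman and Teng 2004; Kelner and Spielman 2006; Dadush and Hähnle 2016; Bach and Huiberts 2025), which correspond to a single parameter. It also gives polynomial bounds for Pareto sets with a fixed number of objectives (Moitra and O'Donnell 2012; Brunsch and Röglin 2015). Those bounds require solutions to be vectors of small integers, which the occupancy frequencies of an MDP are not. Perturbation does not always help in MDPs: policy iteration has superpolynomial smoothed lower bounds (Christ and Yannakakis 2023).

We make three contributions. First, for $d\le n$ we determine the worst-case number of policies needed, up to an absolute constant in the base. Each unit of transition rank counts as much as a reward dimension, until the exponent saturates at $\lfloor(n+d)/2\rfloor$. Second, we show that independent Laplace or Gaussian noise in the rewards brings the exponent down to $d$, whatever the dynamics. For fixed $d$, the expected count is then polynomial in the size of the MDP, the horizon and the ratio of uncertainty to noise. Third, we prove a matching lower bound for Laplace noise in the parameter range stated in the abstract.

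## Background

We first fix notation and specify what is counted.

### Markov Decision Processes

An MDP has $n$ states, at most $m$ actions in each state, and discount factor $\gamma\in(0,1)$. We write $h=1/(1-\gamma)$. A *pair* $t=(s,a)$ has reward $r_t$ and transition distribution $P_t$. The *transition rank* is the rank of the matrix with rows $P_t$. Rewards may be negative, since adding a constant to all of them changes no optimal policy.

Policies are stationary and deterministic, and we identify a policy $\pi$ with its $n$ pairs. Its value function is $V^\pi$. It is *optimal* if it maximizes value in every state, or equivalently if it maximizes expected value for a positive initial distribution. The optimal value function is $V$, and $Q_t=r_t+\gamma P_tV$.

The *gap* of $t=(s,a)$ relative to $\pi$ is
$$\Delta^\pi_t=V^\pi(s)-r_t-\gamma P_tV^\pi .$$
A policy is optimal iff all its gaps are nonnegative. In that case the optimal policies are exactly those that use only pairs of gap zero (Puterman 1994). Since $V^\pi$ involves only the rewards on $\pi$, we also have:

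**Observation 1.** *Let $t\notin\pi$. Then $\Delta_t^\pi+r_t$ is a linear function of the rewards on $\pi$. Adding $\delta$ to all $n$ of these rewards adds exactly $\delta$ to $\Delta^\pi_t$.*

Indeed, every value rises by $h\delta$, and $h\delta-\gamma h\delta=\delta$.

### Imprecise Reward MDPs

An IRMDP has a bounded polytope $\mathcal R$ of feasible rewards. Its *reward dimension* $d\ge1$ is the affine dimension of $\mathcal R$, and its *width* is
$$\omega=\max_t\max_{r,r'\in\mathcal R}|r_t-r'_t| .$$
We write feasible rewards as $r_t=c_t+\phi_t\cdot\theta$, where $\theta$ ranges over a full-dimensional polytope $\mathcal X\subset\mathbb R^d$. This formula defines a reward for every $\theta\in\mathbb R^d$. Each $Q_t$ is convex in $\theta$, being a maximum of affine functions.

Let $\Gamma$ be the set of policies optimal for some $r\in\mathcal R$. Ties can inflate $\Gamma$ artificially, for instance when actions are duplicated. We therefore also define $\nu$, the least size of a set that contains an optimal policy for every $r\in\mathcal R$. Clearly $\nu\le|\Gamma|$, and $\nu$ is at least the number of policies that are uniquely optimal for some feasible reward.

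## Counting Nondominated Policies

An action is chosen on the basis of its reward and its expected next-state value. Rewards vary in $d$ dimensions. If the transition rank is $\rho$, differences between expected next-state values vary in at most $\rho-1$ dimensions. The second group of quantities is determined by the first, so one might hope that it contributes little. In the worst case it contributes fully.

**Theorem 1.** *Let $1\le d,\rho\le n$, $m\ge2$, $\gamma\in(0,1)$, and*
$$D=\min\{d+\rho-1,\ \lfloor(n+d)/2\rfloor\}.$$
*Among IRMDPs with $n$ states, at most $m$ actions per state, discount $\gamma$, reward dimension $d$ and transition rank at most $\rho$, the largest value of $\nu$ satisfies*
$$\Big(\max\Big\{m,\frac{nm}{8D}\Big\}\Big)^{D}\ \le\ \nu_{\max}\ \le\ \Big(\frac{131\,nm}{D}\Big)^{D}.$$
*The lower bound holds with all transition probabilities arbitrarily close to $1/n$.*

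In particular, with no restriction on rank, one reward dimension can require $m^{\lceil n/2\rceil}$ policies. Neither heavy discounting nor rapid mixing prevents this.

### The Upper Bound

Note that $d\le D\le n$. Suppose first that $D=d+\rho-1$. The rows $P_t$ sum to one, so they lie in an affine space of dimension at most $\rho-1$. Write $P_t=p_0+\sum_{i=1}^{\rho-1}\psi_{ti}p_i$. Up to a term common to all pairs, $Q_t$ equals
$$\ell_t(x)=c_t+\phi_t\cdot\theta+\psi_t\cdot w,\qquad x=(\theta,w)\in\mathbb R^D,$$
evaluated at $w_i=\gamma p_iV$. It therefore suffices to find a small set containing, for every $x\in\mathbb R^D$, a policy that maximizes $\ell_{s,a}(x)$ in every state. This is a vertex count for a Minkowski sum (Weibel 2012; Montúfar, Ren, and Zhang 2022), and we include a short argument.

Within each state, keep only one action for each distinct affine function. Call $\pi$ *strict* if at some $x$ it is the unique maximizer in every state. Points with unique maximizers are dense, so at every $x$ some strict policy is a maximizer.

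For $\epsilon>0$ let
$$X_{s,a}=\{x:\ell_{s,a}(x)\ge\ell_{s,a'}(x)+\epsilon\text{ for all }a'\ne a\}.$$
For small $\epsilon$, the polyhedra $X_\pi=\bigcap_sX_{s,\pi(s)}$ of strict policies are nonempty and disjoint. Let $x_\pi$ be the point of least norm in $X_\pi$. By the optimality conditions and Carathéodory's theorem, at most $D$ of the inequalities suffice to determine $x_\pi$. Hence some $D$ states, together with their actions under $\pi$, determine $x_\pi$ and therefore $\pi$. This gives
$$\nu\le\binom nDm^D\le(enm/D)^D .$$

Now suppose $D=\lfloor(n+d)/2\rfloor$, and consider the polyhedron
$$\{(v,\theta)\in\mathbb R^{n+d}: v(s)\ge c_t+\phi_t\cdot\theta+\gamma P_tv\ \text{ for all }t=(s,a)\}.$$
It contains $(V,\theta)$ for every $\theta$, and the constraints tight at that point identify the optimal policies. Thus $\nu$ is at most its number of faces.

Intersecting with a sufficiently large simplex loses no face, and gives a polytope with at most $nm+n+d+1\le3nm$ facets. By the Upper Bound Theorem (McMullen 1970), a $p$-polytope with at most $M$ facets has at most $2^{p+1}\sum_{j\le p/2}\binom Mj$ nonempty faces. Here $p\le2D+1$, so
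$$\nu\le16^D(3enm/D)^D\le(131\,nm/D)^D .$$

### The Lower Bound

We fold the parameter interval repeatedly, as in constructions for deep networks (Montúfar et al. 2014; Telgarsky 2016). Each fold will cost one unit of transition rank.

Set $L=D-d$, $b=\lfloor n/(2L+d)\rfloor$ and $q=b(m-1)$. Since $2L+d\le\min\{n,2D\}$, we have $b\ge1$ and $b\ge n/(4D)$. Define
$$Z(x)=(2q+1)\Big[x+2\sum_{j=1}^{2q}(-1)^j\Big(x-\frac j{2q+1}\Big)_+\Big].$$
This function maps each of $2q+1$ consecutive intervals linearly onto $[0,1]$.

Create $L$ *layers*, each with $b$ positive and $b$ negative states. Within a layer, share the $q$ positive hinge terms of $Z$ equally among the positive states, and the $q$ negative ones among the negative states. Give the linear term to a positive state. Then
$$Z=\sum_{s\text{ positive}}f_s-\sum_{s\text{ negative}}f_s,\qquad f_s(x)=\max_a(\alpha_{sa}x+\kappa_{sa}),$$
where each $f_s$ is convex with $m$ pieces, one for each action of $s$. Let $z_i\in\mathbb R^n$ be $+1$ on the positive states of layer $i$, $-1$ on its negative states, and zero elsewhere.

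Next create $d$ *groups* of $b$ states. Within a group, share the hinges $(x-j/(q+1))_+$, $1\le j\le q$, equally, and define $f_s$, $\alpha_{sa}$ and $\kappa_{sa}$ in the same way. Regard the first group as layer $L+1$.

Let $u$ be the uniform distribution on all states, let $\epsilon>0$ be small, and put $\lambda=\gamma\epsilon$. For $\theta\in[0,1]^d$ define:

| State $s$ | Reward of $(s,a)$ | Transition distribution |
|---|---|---|
| layer 1 | $\alpha_{sa}\theta_1+\kappa_{sa}$ | $u$ |
| layer $i$, $2\le i\le L+1$ | $\lambda^{i-1}\kappa_{sa}$ | $u+\epsilon\alpha_{sa}z_{i-1}$ |
| group $j$, $2\le j\le d$ | $\alpha_{sa}\theta_j+\kappa_{sa}$ | $u$ |

Any remaining state has one action, with reward zero and transition distribution $u$. Each $z_i$ sums to zero, so these are distributions for small $\epsilon$, and they tend to $u$ as $\epsilon\to0$. The transition rank is at most $L+1\le\rho$, and the reward dimension is $d$.

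Let $x_0=\theta_1$ and $x_i=Z(x_{i-1})$. We claim that in layer $i$,
$$Q_{s,a}=\gamma\,u\cdot V+\lambda^{i-1}(\alpha_{sa}x_{i-1}+\kappa_{sa}).\tag{1}$$
This is immediate for $i=1$. Suppose it holds for some $i\le L$. Maximize over actions and take the signed sum over the layer. The common term cancels, leaving $z_i\cdot V=\lambda^{i-1}x_i$, which gives Eq. (1) for $i+1$.

By Eq. (1), away from breakpoints the optimal actions in layer $i\le L$ are unique, and they identify which of the $2q+1$ intervals contains $x_{i-1}$. The groups likewise identify one of $q+1$ intervals for each of $x_L,\theta_2,\dots,\theta_d$. Every combination occurs, since each piece of $Z$ maps onto $[0,1]$. Thus
$$\nu\ge(2q+1)^L(q+1)^d\ge(q+1)^D .$$
Finally, $q+1\ge m$ and $q+1\ge bm/2\ge nm/(8D)$. This proves Theorem 1. ∎

## Perturbing the Reward

The decisions in this construction depend on differences that shrink geometrically from layer to layer. We now ask how many policies can remain nondominated when rewards are not tuned so precisely.

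Fix any IRMDP. Draw independent numbers $\xi_t$, one for each pair, and replace $\mathcal R$ by its translate $\mathcal R+\xi$. The dynamics, reward dimension and width are unchanged. Call the noise *$\sigma$-smooth* if each $\xi_t$ has a positive density whose logarithm is $(1/\sigma)$-Lipschitz. Laplace noise, with density $e^{-|x|/\sigma}/(2\sigma)$, is an example.

**Theorem 2.** *There is an absolute constant $C$ such that, for every IRMDP with $n$ states, reward dimension $d$ and width $\omega$, perturbation by $\sigma$-smooth noise gives*
$$\mathbb E|\Gamma|\le\left[C\left(1+\frac{n+d}{d}\sqrt{\frac{h\omega}{\sigma}}\right)\right]^d .$$
*For Gaussian noise of standard deviation $\sigma$, the same bound holds with $\sigma$ replaced by $\sigma/\sqrt{8\ln(2m)}$.*

The proof charges each nondominated policy to a vertex of the region where it is optimal. A small change in the noise turns such a vertex into a set of near-ties, well separated from all other actions. Convexity then limits how much of the parameter space can be occupied by near-ties whose gaps change quickly.

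Two ingredients have precedents. Shifting an exponentially distributed objective inside a normal cone is used by Dadush and Hähnle (2016). Comparing an integral of curvature with the volume of a gradient image is familiar from affine isoperimetric inequalities.

### Isolated Ties

In this subsection and the next, let $1\le k\le d$, and let rewards be $c_t+\xi_t+\phi_t\cdot\theta$ for $\theta\in[0,1]^k$. Assume that every $\phi_t$ lies in a convex body $B\subset\mathbb R^k$ containing the origin. Fix $\tau>0$.

Consider a policy $\pi$ and a set $T$ of $k$ pairs outside $\pi$. Let $U$ be the $k\times k$ matrix with columns $\nabla_\theta\Delta^\pi_t$, $t\in T$, and put $J_{\pi,T}=|\det U|$. This number depends on neither $\theta$ nor $\xi$.

Let $\Omega_{\pi,T}$ be the open set of $\theta\in(0,1)^k$ at which
$$0<\Delta^\pi_t<\tau\quad(t\in T),\qquad \Delta^\pi_t>2\tau\quad(t\notin\pi\cup T).$$
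At such a point $\pi$ is uniquely optimal and $T$ is determined. So for each $\xi$, the sets $\Omega_{\pi,T}$ are disjoint.

**Lemma 1.** *For every $\xi$,*
$$\sum_{\pi,T}J_{\pi,T}\operatorname{vol}\Omega_{\pi,T}\le\Big[\big(4e(n+k)\tau h\big)^k\operatorname{vol}B\Big]^{1/2}.$$

*Proof.* The *profile* of $T$ is the vector $(j_s)$, where $j_s$ is the number of its pairs at state $s$. Fix a profile and define
$$W(\theta)=\sum_{s:\,j_s>0}\ \max\Big\{\sum_ap_aQ_{s,a}(\theta)-\frac\tau2\sum_ap_a^2\ :\ p\ge0,\ \sum_ap_a=j_s+1\Big\}.$$
Each summand is a quadratically smoothed maximum (cf. Martins and Astudillo 2016), with total mass adapted to the profile. Since the $Q_{s,a}$ are convex and $p\ge0$, $W$ is convex on $\mathbb R^k$.

We compute $W$ on a set $\Omega_{\pi,T}$ with this profile. Fix $s$ with $j_s>0$. Let $A_s$ consist of $\pi(s)$ and the $j_s$ actions of $T$ at $s$, and let $\bar Q$ be the mean of their $Q$-values. The maximizer is
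$$p_a=1+(Q_{s,a}-\bar Q)/\tau\quad(a\in A_s),\qquad p_a=0\quad(a\notin A_s).$$
To check this, note that the values on $A_s$ differ by less than $\tau$, so $p$ is feasible. Also $Q_{s,a}-\tau p_a=\bar Q-\tau$ on $A_s$, while $Q_{s,a}<V(s)-2\tau<\bar Q-\tau$ elsewhere. These are the optimality conditions.

Writing $T_s$ for the pairs of $T$ at $s$, the summand for $s$ therefore equals
$$(j_s+1)\Big(\bar Q-\frac\tau2\Big)+\frac1{2\tau}\Bigg[\sum_{t\in T_s}(\Delta^\pi_t)^2-\frac1{j_s+1}\Big(\sum_{t\in T_s}\Delta^\pi_t\Big)^2\Bigg].$$
On $\Omega_{\pi,T}$, both $\bar Q$ and the gaps are affine in $\theta$. So $W$ is quadratic there, with Hessian $\tau^{-1}UGU^\top$. The matrix $G$ is block diagonal, with $j_s\times j_s$ blocks $I-\mathbf 1\mathbf 1^\top/(j_s+1)$. Each block is positive definite with determinant $1/(j_s+1)\ge2^{-j_s}$. Hence
$$\det\nabla^2W\ge J_{\pi,T}^2/(2\tau)^k\quad\text{on }\Omega_{\pi,T}.\tag{2}$$

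On the same set, $\nabla W=\sum_s\sum_ap_a\nabla Q_{s,a}$, where the weights sum to $\sum_{s:j_s>0}(j_s+1)\le2k$. Each $\nabla Q_{s,a}$ is an expected discounted sum of vectors $\phi_t$, so it lies in $hB$. Thus $\nabla W\in2khB$.

Moreover, $\nabla W$ is injective on the union of the sets $\Omega_{\pi,T}$ that have this profile and $J_{\pi,T}>0$. Indeed, if $\theta$ is in this union and $\nabla W(\theta)=y$, then $\theta$ is a strict local minimizer of the convex function $\theta'\mapsto W(\theta')-y\cdot\theta'$. It is therefore the only minimizer.

Comparing volumes and using Eq. (2), the sum of $J_{\pi,T}^2\operatorname{vol}\Omega_{\pi,T}$ over one profile is at most $(2\tau)^k(2kh)^k\operatorname{vol}B$. There are at most $\binom{n+k-1}{k}\le(e(n+k)/k)^k$ profiles, so
$$\sum_{\pi,T}J_{\pi,T}^2\operatorname{vol}\Omega_{\pi,T}\le\big(4e(n+k)\tau h\big)^k\operatorname{vol}B .$$
The volumes of the sets $\Omega_{\pi,T}$ sum to at most one, and Cauchy–Schwarz completes the proof. ∎

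### Counting Corners

Call $(\pi,T)$ a *corner* if $J_{\pi,T}>0$ and, at some $\theta\in[0,1]^k$, the policy $\pi$ is optimal and all gaps in $T$ vanish.

Let $\mu$ be the joint density of the noise. Suppose that a function $\Lambda$ satisfies
$$\mu(\xi-v)\le\Lambda(\xi)\mu(\xi)\tag{3}$$
whenever $v$ has at most $n+d$ nonzero entries, all in $[0,2\tau]$.

**Lemma 2.** *The expected number of corners is at most*
$$\mathbb E[\Lambda]\,\Big[\big(4e(n+k)h/\tau\big)^k\operatorname{vol}B\Big]^{1/2}.$$

*Proof.* Fix $(\pi,T)$ with $J=J_{\pi,T}>0$, and write $\xi=(\xi_T,\zeta)$. By Obs. 1, the gaps in $T$ have the form $g(\theta,\zeta)-\xi_T$ for an affine map $g$, and no other gap depends on $\xi_T$. Let $Y$ be the set of $(\theta,\zeta)$, with $\theta\in[0,1]^k$, at which all other gaps are nonnegative.

The noise vectors that make $(\pi,T)$ a corner form the image of $Y$ under
$$\xi(\theta,\zeta)=(g(\theta,\zeta),\zeta).$$
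This map is an affine bijection with absolute Jacobian $J$. Therefore
$$\Pr[(\pi,T)\text{ is a corner}]=J\int_Y\mu(\xi(\theta,\zeta))\,d\theta\,d\zeta .\tag{4}$$

For $y\in(0,\tau)^T$, obtain $\xi'$ from $\xi(\theta,\zeta)$ by adding $2\tau$ on each pair of $\pi$ and $2\tau-y_t$ on each $t\in T$. By Obs. 1, the gap of $t\in T$ at $\theta$ becomes $y_t$, and every other gap outside $\pi$ becomes at least $2\tau$. Thus, outside a null set of triples $(\theta,\zeta,y)$, the point $\theta$ lies in $\Omega_{\pi,T}$ for the noise $\xi'$.

Only $n+k$ coordinates have changed, so Eq. (3) gives $\mu(\xi(\theta,\zeta))\le\Lambda(\xi')\mu(\xi')$. For fixed $\theta$, the map $(\zeta,y)\mapsto\xi'$ is an affine bijection with absolute Jacobian one. Averaging over $y$ in Eq. (4) and changing variables yields
$$\Pr[(\pi,T)\text{ is a corner}]\le\tau^{-k}\,\mathbb E\big[\Lambda\,J_{\pi,T}\operatorname{vol}\Omega_{\pi,T}\big].$$
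Now sum over $(\pi,T)$ and apply Lemma 1. ∎

This argument separates all competing actions at once by moving only $n+k$ rewards. That is why the number of actions does not enter the bound for $\sigma$-smooth noise.

### General Reward Polytopes

We pass from cubes to arbitrary polytopes using a theorem of Milman (1986); see also Pisier (1989, Ch. 7). It states that, for an absolute constant $C_0$, every origin-symmetric convex body $K\subset\mathbb R^d$ has an origin-centred ellipsoid $E$ such that $C_0^d$ translates of $E$ cover $K$ and $C_0^d$ translates of $E^\circ$ cover $K^\circ$. Here $K^\circ=\{y:y\cdot x\le1\text{ for all }x\in K\}$ is the polar body.

*Proof of Theorem 2.* Take $K=\mathcal X-\mathcal X$. A translate of $K$ contains $\mathcal X$, and the definition of width gives $\phi_t\in\omega K^\circ$ for all $t$. Choose linear coordinates in which $E$ is the ball of radius $\sqrt d$. Then $E^\circ$ is the ball of radius $1/\sqrt d$.

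For $k\le d$, a $k$-dimensional ball of radius $\sqrt d$ has volume at most
$$e^{d/2}\int_{\mathbb R^k}e^{-\|x\|^2/2}dx\le(2\pi e)^{d/2}.$$
With $C_1=2C_0\sqrt{2\pi e}$, this has two consequences.

1. The polytope $\mathcal X$ is covered by at most $C_1^d$ unit grid cubes. This holds because the cubes meeting a ball of radius $\sqrt d$ lie in a ball of radius $2\sqrt d$.
2. The projection $B$ of $\omega K^\circ$ onto any $k$ coordinates has volume at most $C_1^d(\omega/d)^k$. This holds because $C_0^d$ balls of radius $\omega/\sqrt d$ cover it.

Let $\pi\in\Gamma$. In one of the covering cubes, the set where $\pi$ is optimal is a nonempty polytope. Take a vertex of it, and let $F$ be the face of the cube whose relative interior contains that vertex. If $F$ has dimension $k\ge1$, then $k$ gaps with linearly independent gradients along $F$ vanish at the vertex. So $\pi$ belongs to a corner on $F$. If $F$ is a point, it almost surely has only one optimal policy, since each gap $\Delta_t^\pi$ with $t\notin\pi$ has a density there.

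Put $N=n+d$. For $\sigma$-smooth noise take $\tau=\sigma d/N$, so that Eq. (3) holds with $\Lambda=e^{2d}$. By Lemma 2, the expected number of corners on a $k$-dimensional face is at most
$$e^{2d}\left[\Big(\frac{4eN^2h}{\sigma d}\Big)^kC_1^d\Big(\frac\omega d\Big)^k\right]^{1/2}\le C_2^d\left(\frac Nd\sqrt{\frac{h\omega}\sigma}\right)^k$$
for an absolute constant $C_2$. Summing over the $3^d$ faces of each covering cube proves the first claim.

For Gaussian noise, absorb any means into the $c_t$, and put
$$g_t=\xi_t/\sigma,\qquad a=\sqrt{2\ln(2m)},\qquad \tau=\frac{\sigma d}{2aN},\qquad \eta=\frac{2\tau}\sigma\le1 .$$
Since $\mu(\xi-v)/\mu(\xi)\le\exp(\xi\cdot v/\sigma^2)$, Eq. (3) holds with
$$\Lambda=\exp\Big(\eta Na+\eta\sum_t(g_t-a)_+\Big).$$
By convexity and $a\ge1$, we have $e^{\eta(g_t-a)_+}-1\le\eta e^{a(g_t-a)}$. The right side has mean $\eta/(2m)$. Independence then gives
$$\mathbb E\Lambda\le\exp(\eta Na+\eta n/2)\le e^{2d}.$$
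The preceding calculation applies with $\sigma/(2a)$ in place of $\sigma$. ∎

### Consequences for Enumeration

The traversal algorithm of Oh and Kim (2011) solves $O(nm|\Gamma|)$ linear programs and MDPs. By Theorem 2, for fixed $d$ the expected number of these calls on a perturbed instance is polynomial in $n$, $m$, $h$ and $\omega/\sigma$. The bound on $|\Gamma|$ persists throughout elicitation, since shrinking $\mathcal R$ can only shrink $\Gamma$.

The theorem also applies to convex coverage sets.

**Corollary 1.** *Fix $\ell\ge2$, and consider an MDP with reward vectors in $[-1,1]^\ell$. Add independent Laplace noise of scale $\sigma\le1/\ln(2nm)$ to every coordinate of every reward vector. The expected number of policies optimal for some nonzero weighting of the objectives is $O_\ell\big((n\sqrt{h/\sigma})^{\ell-1}\big)$.*

*Proof.* After scaling, some weight $w_j$ equals $\pm1$ and the others lie in $[-1,1]$. For each of these $2\ell$ cases, condition on the noise in the coordinates other than $j$. What remains is an IRMDP of reward dimension at most $\ell-1$, perturbed by Laplace noise. If the dimension is zero, it almost surely has one nondominated policy.

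Its width is at most $2\ell(1+M)$, where $M$ is the largest absolute value of the conditioned noise. Since $M$ is a maximum of at most $\ell nm$ exponential variables of mean $\sigma$, its moments of order at most $\ell$ are $O_\ell(1)$. Apply Theorem 2 and take expectations. ∎

## Matching the Smoothed Bound

The square root in Theorem 2 has a simple source. A difference of two convex functions with slopes of order $h\omega$ can oscillate $q$ times on the unit interval with amplitude of order $h\omega/q^2$. These oscillations survive the noise up to $q\approx\sqrt{h\omega/\sigma}$, and each can change the decisions in many states.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge5d$, $m\ge2$, $\gamma\ge1/2$ and $0<\sigma\le\omega$. Some IRMDP with $n$ states, at most $m$ actions per state, reward dimension $d$ and width $\omega$ satisfies, under Laplace noise of scale $\sigma$,*
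$$\mathbb E\nu\ge\left[c\,\frac nd\,\min\left\{\sqrt{\frac{h\omega}\sigma},\ \frac{nm}d\right\}\right]^d .$$

*Proof.* Scale so that $\omega=1$. We use $d$ disconnected blocks of $n'=\lfloor n/d\rfloor\ge5$ states, each with its own parameter in $[0,1]$. Unused states are absorbing, with one action. The numbers of uniquely optimal policies in the blocks are independent, and they multiply. So it suffices to build one block in which this number has expectation $\Omega(n'\min\{\sqrt{h/\sigma},n'm\})$.

With one parameter, Obs. 1 shows that almost surely no gap outside a policy vanishes identically, and no two such gaps of the same policy vanish together. Thus the optimal policy is unique except at finitely many points, and at each of these at most one state changes its action. Each policy is optimal on an interval, so none recurs. It therefore suffices to count changes of action as $\theta$ increases.

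If $h/\sigma<64^2$, make every state absorbing, with two actions of rewards $\theta$ and $1/2$. A state changes action whenever both its noise terms are smaller than $1/4$ in absolute value. Since $\sigma\le1$, this gives $\Omega(n')$ changes in expectation, as required.

Otherwise, let $b=\lfloor(n'-2)/3\rfloor\ge n'/7$ and
$$q_0=\min\big\{\lfloor\sqrt{h/\sigma}/64\rfloor,\ b(m-1)\big\}.$$
Choose positive integers $b'\le b$ and $p\le m-1$ such that $q=b'p$ lies in $[q_0/2,q_0]$. For example, take $p=\min\{q_0,m-1\}$ and $b'=\lfloor q_0/p\rfloor$. Put $x_j=1/4+j/(4q)$ for $0\le j\le2q$. The block has three kinds of states.

*Absorbing states.* States $\top$ and $\bot$ each have one action, with rewards $\theta$ and $0$. After perturbation, $V(\top)-V(\bot)=hx$, where $x=\theta+\xi_\top-\xi_\bot$. With probability at least $(1-e^{-1/8})^2$, both noise terms have absolute value at most $1/8$. Fix such values, so that the range of $x$ includes $[1/4,3/4]$.

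*Hinge states.* There are $b'$ positive and $b'$ negative hinge states. Among $x_0,\dots,x_{2q-1}$, assign the points of even index to the positive states and those of odd index to the negative states, $p$ to each state. Action $a\in\{0,\dots,p\}$ at state $s$ moves to $\top$ with probability $a/p$, and otherwise to $\bot$. Its reward is $-\gamma h/p$ times the sum of the $a$ smallest points assigned to $s$. Then
$$V(s)=\gamma V(\bot)+\frac{\gamma h}p\sum_{x_j\text{ assigned to }s}(x-x_j)_++e_s(x),$$
where $e_s$ is the error caused by the noise at $s$.

Consider a point $x=x_i$, and ignore the noise at $s$ for the moment. The action values form a concave sequence. With at most one exception, consecutive values differ by at least $\gamma h/(4q^2)\ge\sigma$. So the actions split into two lists, each falling short of the best value by at least $0,\sigma,2\sigma,\dots$.

For Laplace noise and $y\ge0$, we have $\mathbb E(\xi-y)_+=\frac\sigma2e^{-y/\sigma}$. Summing over the two lists bounds the positive part of $e_s$, and the noise on a best action bounds its negative part. Hence
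$$\mathbb E|e_s(x_i)|\le\frac{\sigma}{1-e^{-1}}+\frac\sigma2\le3\sigma .\tag{5}$$

*Comparison states.* Each of $b$ further states has two actions. The first moves to a uniformly random positive hinge state with probability $1/2$, and otherwise to $\bot$. The second moves to a uniformly random negative hinge state with probability $1/2$, to $\top$ with probability $\gamma/(4q)$, and otherwise to $\bot$. Apart from their rewards and the errors $e_s$, the two action values differ by
$$\frac{\gamma^2h}{2q}\Big[\sum_{j=0}^{2q-1}(-1)^j(x-x_j)_+-\frac x2\Big].$$
At $x_0,\dots,x_{2q}$, the bracket alternates between two values at distance $1/(8q)$. Choose constant rewards that centre this oscillation. The difference then alternates in sign, with magnitude $\gamma^2h/(32q^2)\ge32\sigma$.

By Eq. (5), the errors $e_s$ and the comparison state's own noise change this difference at $x_i$ by at most $5\sigma$ in expected absolute value. By Markov's inequality, its sign is preserved with probability at least $3/4$. So each comparison state changes action in each of the $2q$ intervals $(x_i,x_{i+1})$ with probability at least $1/2$.

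The expected number of changes is therefore at least
$$(1-e^{-1/8})^2\,bq=\Omega\big(n'\min\{\sqrt{h/\sigma},\,n'm\}\big).\qquad∎$$

When also $nm\ge d\sqrt{h\omega/\sigma}$, Theorems 2 and 3 agree. In this range, the largest possible expected number of nondominated policies under Laplace noise is
$$\left(\Theta\Big(\frac nd\sqrt{\frac{h\omega}\sigma}\Big)\right)^d,$$
with absolute constants. Two actions per state suffice to attain it when $n$ is large enough.

## Conclusion

We have related the number of nondominated policies to reward dimension in two models. In the worst case, for $d\le n$, the exponent is $\min\{d+\rho-1,\lfloor(n+d)/2\rfloor\}$, so low reward dimension alone gives no polynomial guarantee. Under independent Laplace perturbation of the rewards, the expected count obeys a bound with exponent $d$, independent of the number of actions and the transition rank. This bound is optimal, up to a constant in the base, in the range identified above.

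Several questions remain. Our noise acts on every state-action reward, so Theorem 2 does not cover instances with exactly factored rewards and random transitions, such as those tested by Regan and Boutilier (2010). We have also not determined the smoothed count when $\sigma>\omega$ or when $nm$ is much smaller than $d\sqrt{h\omega/\sigma}$. Finally, bounds on higher moments of $|\Gamma|$ would give expected running times for methods whose cost is superlinear in $|\Gamma|$.
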